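# Sample-Efficient Reinforcement Learning from Observational Data with Persistent Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged decisions often depend on conditions that the log does not record and that last for many steps. We study whether such observational data can reduce the number of experiments needed in reinforcement learning.

There are two difficulties. (a) The data need not identify the causal effect of any action. (b) A persistent confounder makes the online problem partially observable, and we place no bound on the size or rank of the hidden state.

We assume a realizable model class $\mathcal M$ whose observations are proxies of strength $\gamma$ for the hidden state, and data whose single-step observation laws cover those of a good policy up to a factor $C$. Our first algorithm finds a policy within $\epsilon$ of that policy using $\tilde O(C\log|\mathcal M|/\epsilon^2)$ episodes, times a factor that is polynomial in the horizon and the number of actions for each fixed $\gamma$. The dependence on $C$, $\log|\mathcal M|$ and $\epsilon$ is optimal up to logarithms. Our second algorithm handles weak proxies. Its sample complexity is $(2/\gamma)^{O(\log(2/\gamma))}$ times a polynomial of absolute degree. Without the data, exponentially many episodes are necessary. We also show that regret $\tilde O(T^{2/3})$ is attainable for each fixed $\gamma$, and that no smaller exponent holds for all fixed $\gamma$.

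## 1 Introduction

Online reinforcement learning (RL) learns by experiment, which is costly in medicine or driving. Records of past decisions are plentiful in these fields, but the people who made the decisions knew things that the records omit. The records are therefore confounded.

Wang, Yang and Wang (2020) showed that confounded records can provably speed up online learning. In their model the confounder is redrawn at every step given the observed state, the dynamics are linear in known adjusted features, and a backdoor or frontdoor criterion identifies the causal effect. However, an unrecorded illness or an icy road does not disappear after one step. Allowing such confounders raises two problems.

- **The data may determine nothing about the value of an action.** The behavior policy may use the hidden state, the recorded observations and further private information. No adjustment formula is then available.

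- **The learner cannot see where it is.** Even biased data indicate which situations are worth exploring. With a persistent confounder, those situations are hidden states. The data do not label them, the agent does not observe when it leaves them, and two candidate models need not agree on what they are.

**Contribution.** We show that confounded data nevertheless make exploration statistically tractable. We use three assumptions: a realizable model class, a proxy condition of strength $\gamma$ that is standard for partially observable RL, and coverage of one comparator's single-step observation laws. The comparator may depend on the entire history. None of our bounds depends on the number of hidden states or observations, or on a rank of the dynamics.

- For strong proxies, we give the Screened Optimistic Likelihood (SOL) algorithm. For each fixed $\gamma$ it has polynomial sample complexity, with optimal dependence on coverage, class size and accuracy up to logarithms (Theorems 3.1 and 3.2(a)).

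- For weak proxies, we give SOL⁺. It reduces the dependence on $1/\gamma$ from exponential to quasi-polynomial, at the price of $\epsilon^{-3}$ in place of $\epsilon^{-2}$ (Theorem 4.1). It occasionally replaces an observation by a synthetic one, which lets the analysis simulate a reset of the hidden state.

- We show that $\sqrt T$ regret is impossible in this setting. The exponent $2/3$, which SOL attains by exploring and then committing, is the best one valid for all fixed $\gamma$ (Theorem 3.2(b)).

These results are statistical, and the algorithms are not computationally efficient. We leave open whether the dependence on $1/\gamma$ can be made polynomial.

**Related Work.** Zhang and Bareinboim (2019) use causal bounds from confounded data in tabular dynamic treatment regimes. Gasse et al. (2021) combine observational and interventional data in partially observable models and give asymptotic guarantees. Zhang and Sinclair (2026) use data from a shifted environment in linear mixture models.

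Proximal methods handle persistent confounders purely offline (Tennenholtz et al., 2020; Shi et al., 2022; Lu et al., 2023; Hong et al., 2024). They obtain identification from completeness or bridge conditions and from exclusion restrictions on the behavior policy. We impose no restriction on that policy, and identification can fail.

Online guarantees for partially observable RL scale with the number of hidden states or with a rank (Jin et al., 2020; Liu et al., 2022, 2023; Chen et al., 2023a). We take from this literature the proxy condition, optimistic maximum likelihood, and the use of left inverses to compare models. Chen et al. (2023b) prove a $T^{2/3}$ regret lower bound when several steps are needed to reveal the state. Ours holds with single-step proxies. Lemma C.2 is a version for signed measures of the filter stability studied by Golowich et al. (2023).

Hybrid RL uses unconfounded data with good coverage (Song et al., 2023; Tan and Xu, 2026). The closest work in its use of data is Song et al. (2024), which also discards actions and rewards. Its main guarantee assumes fully observed states, completeness conditions, and data that a policy available to the learner could have generated. Our potential argument adapts the coverability analysis of Xie et al. (2023). Our tests are in the spirit of Yatracos (1985), and inverting a proxy with signed weights goes back at least to the measurement-error literature (see Kuroki and Pearl, 2014).

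## 2 Reinforcement Learning with Persistent Confounders

We write $\|\cdot\|$ for the $\ell_1$ norm of a vector and for the largest $\ell_1$ norm of a column of a matrix. Absolute values $|G|$ and positive parts $x_+$ are entrywise. All spaces are finite but may be arbitrarily large. There are $A$ actions.

**Confounded Decision Process.** At step $h\in[H]$ the system is in a hidden state $u_h$, which includes any persistent confounder. Given $u_h$, it independently draws an observation $o_h\sim O_h(\cdot\mid u_h)$ and a transient confounder $w_h$. After an action $a_h$, the next state is drawn from a kernel that depends on $(u_h,a_h,w_h)$. The return is a known function of the observations and actions with values in $[0,1]$. Unknown rewards are modeled as part of the next observation.

In the offline setting, the behavior policy may depend on all hidden states, confounders, observations and actions so far. We receive $n$ independent trajectories. Let $\mu_h$ be the law of $o_h$ in these data and $\hat\mu_h$ its empirical version.

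In the online setting, a policy $\pi$ sees only observations and actions. Averaging over $w_h$ gives the interventional kernel $T_h(u'\mid u,a)$. A *model* $M$ consists of hidden state spaces, an initial law, and kernels $O^M_h,T^M_h$. We write $P^{M,\pi}$ for the law of the observed trajectory, $d_h^{M,\pi}$ for the law of $o_h$, and $V^M(\pi)$ for the expected return. The true model is $M^*$, and its kernels and values carry a star.

**Assumption 2.1 (Realizability).** The learner knows a finite class $\mathcal M$ that contains $M^*$. Different models may have different hidden spaces. The behavior policy is not modeled.

**Assumption 2.2 (Proxy).** There is a known $\gamma\in(0,1]$ such that, for every $M\in\mathcal M$ and $h\in[H]$, some matrix $G^M_h$ satisfies
$$G_h^MO_h^M=\mathrm{Id},\qquad \|G_h^M\|\le 1/\gamma .$$

For example, let $u=(s,c)$, where $s$ is observed. Suppose that the confounder $c$ is recorded correctly with probability $p$ and is otherwise replaced by noise whose law depends only on $s$. Assumption 2.2 then holds with $\gamma=p/2$, however many values $c$ takes. Confounders that are redrawn at every step correspond to $O_h=\mathrm{Id}$ and $\gamma=1$.

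**Assumption 2.3 (Coverage).** The learner knows a finite class $\Pi$ of history-dependent policies and a number $C\ge1$. The comparator $\pi^\dagger\in\Pi$ satisfies
$$d_h^{M^*,\pi^\dagger}(o)\le C\mu_h(o)\qquad\text{for all }h,o.$$

This is implied by the same inequality for hidden states. It requires no coverage of actions, beliefs or histories. If $\Pi$ contains one optimal policy for each model, then $|\Pi|\le|\mathcal M|$, and the comparator can be the globally optimal policy whenever that policy is covered.

We measure an output policy $\hat\pi$ by $V^*(\pi^\dagger)-V^*(\hat\pi)$. Regret is the sum of this gap over the policies executed. Throughout,
$$\zeta\in(0,1/3),\qquad L=\log\bigl(H|\mathcal M||\Pi|/\zeta\bigr),\qquad n\ge 8L .$$

**Why Are Both the Data and the Proxy Needed?** Without data, a fully observed binary tree with one rewarding leaf takes $\Omega(2^H)$ episodes to solve, although $\gamma=1$ and $\log|\mathcal M|=O(H)$.

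Without a proxy, consider a hidden lock with a uniformly random code $\theta\in\{0,1\}^{H-1}$. It stays open at step $h$ if $a_h\in\{\theta_h,w_h\}$, where $w_h$ is a fair bit. Only final success is observed. The behavior policy $a_h=w_h$ always succeeds, so $C=1$, and its data are independent of $\theta$. Online, each fixed attempt succeeds with probability $(3/4)^{H-1}$. Hence $T$ episodes contain a success with probability at most $T(3/4)^{H-1}$.

## 3 Algorithm and Theory for Strong Proxy

### 3.1 Algorithm

**Screening.** A *candidate* is a pair $(M,\pi)\in\mathcal M\times\Pi$. Fix an order on the candidates and let $r=\lfloor\sqrt{n/(8L)}\rfloor$. Given a step $h$ and a set of at most $r$ candidates, assign each observation $o$ to the first member of the set that maximizes $d_h^{M,\pi}(o)$. This gives each member a *cell* $F$ of observations. We discard $(M,\pi)$ if any of its cells, for any step and any set, satisfies
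$$d_h^{M,\pi}(F)>2C\hat\mu_h(F)+C/r. \tag{3.1}$$
The observational data are used only here.

**Probing.** A *probe* of a policy $\pi$ at time $t$ follows $\pi$, except that it takes independent uniform actions at times $t,\dots,t+m-1$. Times outside $[H]$ are skipped. SOL uses the probes $t=-1,0,\dots,H-1$ with
$$m=2b,\qquad b=\lceil\gamma^{-1}\log(8/\gamma^2)\rceil .$$

**Algorithm 1: Screened Optimistic Likelihood (SOL)**

1. Discard candidates according to (3.1).
2. For $k=1,\dots,K$:
   - Let $\mathcal M_k$ contain the models whose log-likelihood on the online episodes so far is within $L$ of the maximum.
   - Choose a surviving candidate $(M_k,\pi_k)$ with $M_k\in\mathcal M_k$ that maximizes $V^{M_k}(\pi_k)$. If there is none, choose arbitrarily.
   - Run each probe of $\pi_k$ for one episode.
3. Output the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_K$.

### 3.2 Theory

**Theorem 3.1 (Guarantee of SOL).** Under Assumptions 2.1–2.3, for $K\ge3$, SOL uses $(H+1)K$ episodes and satisfies, with probability at least $1-3\zeta$,
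$$V^*(\pi^\dagger)-V^*(\hat\pi)\le cH\left(\frac{A^{2b}}{\gamma^3}\sqrt{\frac{CL\log K}{K}}+C\sqrt{\frac Ln}\right),$$
where $c$ is an absolute constant.

The proof is in §A.2. For fixed $\gamma$, accuracy $\epsilon$ takes $\tilde O(\mathrm{poly}(A)\,H^3CL/\epsilon^2)$ episodes and $O(H^2C^2L/\epsilon^2)$ observational trajectories.

The theorem also bounds regret over $T$ episodes when $n\ge T^{2/3}$. Run SOL for about $T^{2/3}$ episodes with $\zeta=1/T$, and then execute $\hat\pi$. For fixed $\gamma$, the expected regret is $\tilde O(T^{2/3})$ times a polynomial in $A,H,C,L$.

**Theorem 3.2 (Lower Bounds).** The following hold even for a learner that knows the exact law of the observational data. In both parts, Assumptions 2.1–2.3 hold and $\pi^\dagger$ is optimal.

(a) Let $C\ge2$ be a power of two, let $J\ge1$ be an integer, and let $T\ge JC$. There is a class with $\gamma=1$, $A=2$, $H=\log_2C+2$ and $|\mathcal M|=|\Pi|=C^J$ on which every learner using $T$ episodes has worst-case expected gap at least $\sqrt{JC/T}/24$.

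(b) Let $\gamma\le1/8$ and $T\ge3$. There is a class with $A=3$, $C=2$, $H=O(\log T)$ and $|\mathcal M|=|\Pi|\le8T$ on which every learner has worst-case expected regret at least $T^{2/3-4\gamma/3}/32$ over $T$ episodes.

The proof is in §A.4. Part (a) matches the term $\sqrt{CL/K}$ up to logarithms. In both parts, all models generate the same observational law. Thus our assumptions do not imply identification, and experiments remain necessary however large $n$ is.

## 4 Algorithm and Theory for Weak Proxy

The factor $A^{2b}$ in Theorem 3.1 is exponential in $1/\gamma$. SOL⁺ avoids it by changing the probes.

### 4.1 Algorithm

**Resampling.** By Assumption 2.2, we can fix Markov kernels $\psi_h^M(u\mid o)\ge\gamma|G_h^M(u,o)|$. Define
$$S_h^M(\tilde o\mid o)=\sum_u O_h^M(\tilde o\mid u)\,\psi^M_h(u\mid o).$$
This kernel guesses the hidden state and draws a new observation from the guess.

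Given a candidate $(M,\pi)$ and a set $I$ of times, the policy $\pi^I$ runs $\pi$ with one change. At each $h\in I$, it gives $\pi$ a draw $\tilde o_h\sim S_h^M(\cdot\mid o_h)$ in place of $o_h$, and $\pi$ stores $\tilde o_h$ in its history. Likelihoods are always computed from the actual observations.

**Schedule.** Let $\ell$ be the smallest power of two with $\ell\ge2+2\gamma^{-2}\log K$. For an integer $s\ge0$, let $\mathrm{Pre}(s)$ be the set of numbers obtained by repeatedly clearing the lowest nonzero binary digit of $s$. Thus $\mathrm{Pre}(14)=\{12,8,0\}$ and $\mathrm{Pre}(0)=\emptyset$. Define
$$\mathcal E=\bigl\{\bigl(i\ell+\mathrm{Pre}(s),\ i\ell+s-1\bigr):\ i\ge0,\ s\text{ even},\ 0\le s<2\ell,\ i\ell+s\le H\bigr\}.$$
Each positive even value of $i\ell+s$ occurs at most twice, and zero occurs once. Hence $|\mathcal E|\le H+1$.

**Algorithm 2: SOL⁺.** Run Algorithm 1 with $m=4$. In iteration $k$, for each $(I,t)\in\mathcal E$, run the probe of $\pi_k^I$ at time $t$, resampling with the model $M_k$.

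### 4.2 Theory

**Theorem 4.1 (Guarantee of SOL⁺).** Under Assumptions 2.1–2.3, for $K\ge3$, SOL⁺ uses at most $(H+1)K$ episodes and satisfies, with probability at least $1-3\zeta$,
$$V^*(\pi^\dagger)-V^*(\hat\pi)\le\left(\frac{2\log K}{\gamma}\right)^{c\log(2/\gamma)}A^4H^3\left(\Bigl(\frac{CL}{K}\Bigr)^{1/3}+C\sqrt{\frac Ln}\right),$$
where $c$ is an absolute constant.

The proof is in §A.3. Since $(\log K)^a\le(12a)^aK^{1/12}$ for $a\ge1$, accuracy $\epsilon$ is reached with
$$(2/\gamma)^{O(\log(2/\gamma))}\cdot\mathrm{poly}(A,H,C,L,1/\epsilon)$$
episodes and observational trajectories. The degree of the polynomial does not depend on $\gamma$.

## 5 Mechanism of Using the Observational Data

This section explains the proofs informally. After screening, the observation laws *predicted* by the chosen candidates nearly fit under one envelope of mass $3C$. Errors on hidden states under that envelope can be learned at a cost proportional to $C$.

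The true system, however, may leave the envelope. A prediction error $\delta$ permits hidden mass $\delta/\gamma$ to escape. The model may be wrong on that mass, which produces a larger prediction error. Iterating this bound costs $\gamma^{-\Theta(H)}$.

### 5.1 Strong Proxy

In the analysis, we terminate a trajectory when its observation suggests an escape. Escaped mass is terminated with probability at least $\gamma$ per step, so little of it survives for $b$ steps. Shorter excursions are reproduced by the uniform actions of the probes. The feedback from escapes to prediction errors then becomes a contraction.

### 5.2 Weak Proxy

Weighting an observation by the signed matrix $G^M_h$ selects a hidden state of $M$. These weights are dominated by a multiple of the resampling kernel, so a real probe controls the weighted process. We can therefore restart the comparison of two models and erase the accumulated error, at a cost polynomial in $1/\gamma$.

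Restarting at midpoints controls an interval of length $\ell$ with only $O(\log\ell)$ nested restarts. Beyond that length, the proxy has revealed enough that an inequality between observed laws nearly implies the same inequality between hidden laws. Errors from successive intervals then add instead of multiplying.

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Chen, F., Bai, Y. and Mei, S. (2023a). Partially observable RL with B-stability. *ICLR*.
- Chen, F., Wang, H., Xiong, C., Mei, S. and Bai, Y. (2023b). Lower bounds for learning in revealing POMDPs. *ICML*.
- Gasse, M., Grasset, D., Gaudron, G. and Oudeyer, P.-Y. (2021). Causal reinforcement learning using observational and interventional data. arXiv preprint.
- Golowich, N., Moitra, A. and Rohatgi, D. (2023). Planning and learning in partially observable systems via filter stability. *STOC*.
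- Hong, M., Qi, Z. and Xu, Y. (2024). Model-based reinforcement learning for confounded POMDPs. *ICML*.
- Jin, C., Kakade, S., Krishnamurthy, A. and Liu, Q. (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.
- Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*.
- Liu, Q., Chung, A., Szepesvári, C. and Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Liu, Q., Netrapalli, P., Szepesvári, C. and Jin, C. (2023). Optimistic MLE. *STOC*.
- Lu, M., Min, Y., Wang, Z. and Yang, Z. (2023). Pessimism in the face of confounders. *ICLR*.
- Shi, C., Uehara, M., Huang, J. and Jiang, N. (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.
- Song, Y., Zhou, Y., Sekhari, A., Bagnell, J. A., Krishnamurthy, A. and Sun, W. (2023). Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*.
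- Song, Y., Bagnell, J. A. and Singh, A. (2024). Hybrid reinforcement learning from offline observation alone. *ICML*.
- Tan, K. and Xu, Z. (2026). From POMDP theory to deep RL with particle filters. arXiv:2610.27575.
- Tennenholtz, G., Shalit, U. and Mannor, S. (2020). Off-policy evaluation in partially observable environments. *AAAI*.
- Wang, L., Yang, Z. and Wang, Z. (2020). Provably efficient causal reinforcement learning with confounded observational data. arXiv:2006.12311.
- Xie, T., Foster, D., Bai, Y., Jiang, N. and Kakade, S. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.
- Zhang, J. and Bareinboim, E. (2019). Near-optimal reinforcement learning in dynamic treatment regimes. *NeurIPS*.
- Zhang, Z. and Sinclair, S. R. (2026). Offline-online reinforcement learning for linear mixture MDPs. arXiv:2604.11994.

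## A Proof of Main Results

### A.1 Common Preparations

**Conventions.** We start time at $-1$ and continue past $H$. At times outside $[H]$, every model has one hidden state and one observation, $G_h=1$, and actions have no effect. The kernel $T_0$ draws $u_1$. At these times policies take a fixed action, except that probes draw their prescribed uniform actions. We set $0/0=0$. The probes of SOL are indexed by $(\emptyset,t)$.

**Lemma A.1 (Screening).** With probability at least $1-\zeta$, the candidate $(M^*,\pi^\dagger)$ survives. Moreover, for any survivors $(M_k,\pi_k)_{k\le K}$ and each $h$, there is a vector $\lambda_h\ge0$ such that
$$\|\lambda_h\|\le3C,\qquad \frac1K\sum_k\eta_{k,h}\le18C\sqrt{L/n},\qquad\text{where }\eta_{k,h}=\|(d_h^{M_k,\pi_k}-\lambda_h)_+\|.$$

The proof is in §B.1. Outside $[H]$ we take $\lambda_h=1$. Put $\Lambda_h=|G_h^*|\lambda_h$, so that $\|\Lambda_h\|\le3C/\gamma$.

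From now on we work on the events of Lemmas A.1 and C.1, which together have probability at least $1-3\zeta$. All remaining steps are deterministic, so $\lambda_h$ may depend on the entire run. By optimism,
$$V^*(\pi^\dagger)-V^*(\hat\pi)\le\frac1K\sum_k\mathrm{TV}\bigl(P^{M_k,\pi_k},P^{M^*,\pi_k}\bigr). \tag{A.1}$$

**Local Error.** Let $\Psi_h=G_h^MO_h^*$. It maps measures on the true hidden space to signed measures on the hidden space of $M$, and $\|\Psi_h\|\le1/\gamma$.

Fix $t$. For a tuple $\mathbf a$ of actions at times $t+1,\dots,t+m-1$, let $J^M_{\mathbf a}$ be the stochastic matrix that maps $u_{t+1}$ to the law of $(o_{t+1},\dots,o_{t+m})$ in $M$. For a true hidden state $u$ at time $t$, define
$$e_t^M(u)=\sum_{a,\mathbf a}\bigl\|(J^*_{\mathbf a}-J^M_{\mathbf a}\Psi_{t+1})\,T_t^*(\cdot\mid u,a)\bigr\|.$$
We have $e^M_t\le B:=2A^m/\gamma$, and $e_t^M=0$ for $t\ge H$.

**Lemma A.2 (Errors on Quiet States).** Fix a probe index $(I,t)$ and $\beta>0$. For each $k$, let $\omega_k\in[0,1]$ be any function of the actual history before time $t$. Under $M^*$ and the probe $(I,t)$ of iteration $k$, put
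$$v_k(u)=\mathbb E[\omega_k\mathbf 1\{u_t=u\}],\qquad \nu_k=|G_t^*|O_t^*v_k .$$
Call $u$ *quiet* in iteration $k$ if $\nu_k(u)\le\beta\Lambda_t(u)$, and *loud* otherwise. Then
$$\frac1K\sum_k\sum_{u\text{ quiet}}v_k(u)e_t^{M_k}(u)\le\frac{16B}{\gamma}\sqrt{\frac{\beta CL\log K}{K}}.$$

The proof is in §B.2. Note that $v_k=G_t^*O_t^*v_k\le\nu_k$ and $\|\nu_k\|\le1/\gamma$.

**Flows.** Fix a candidate $(M,\pi)$. Let $\tau$ denote a history of observations and actions before time $h$. An *$M$-flow* is a sequence of signed functions, defined from some starting time, that satisfies
$$y_{h+1}(\tau,o,a,u')=\pi(a\mid\tau,o)\sum_u y_h(\tau,u)\,O_h^M(o\mid u)\,T_h^M(u'\mid u,a). \tag{A.2}$$
A *true flow* is an $M^*$-flow. The update is a Markov kernel. It preserves order, and it increases neither the norm nor the mass of the positive part.

Let $p$ and $q$ be the joint laws of history and hidden state under $\pi$ in $M$ and $M^*$, respectively. Matrices act on the last coordinate, and we omit their time index when it is clear.

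### A.2 Proof of Theorem 3.1

Fix an iteration and drop the index $k$.

**Step 1: Termination.** We define termination probabilities $\varphi_t(o)$ recursively in $t$. A *terminated flow* obeys (A.2) with the additional factor $1-\varphi_h(o)$. Let $\bar q$ be the terminated version of $q$, and let $v_t$ be its hidden marginal at time $t$. Define $\nu_t$ and the loud states as in Lemma A.2, with $\beta=2$ and $\omega=\prod_{j<t}(1-\varphi_j(o_j))$. Set
$$\varphi_t(o)=\gamma\sum_{u\text{ loud}}|G_t^*(u,o)|\in[0,1].$$
Outside $[H]$ there are no loud states. This rule has three properties.

1. The true probability of termination at time $t$ is $f_t=\gamma\sum_{u\text{ loud}}\nu_t(u)\ge\gamma\sum_{u\text{ loud}}v_t(u)$.
2. A loud state $u$ is terminated with probability at least $\gamma\sum_o|G_t^*(u,o)|O_t^*(o\mid u)\ge\gamma$.
3. In $M$, the probability of termination at time $t$ is at most
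$$\sum_o\varphi_t(o)d_t^{M,\pi}(o)\le\gamma\sum_{u\text{ loud}}\Lambda_t(u)+\eta_t\le f_t/2+\eta_t .$$

Let $f=\sum_tf_t$ and $\eta=\sum_t\eta_t$, and let $f^M$ be the total termination probability in $M$. Let $\bar D$ be the $\ell_1$ distance between the two models' sub-probability laws of complete, unterminated trajectories. Then
$$f^M\le f/2+\eta,\qquad f\le f^M+\bar D,\qquad\text{and hence}\quad f\le2\eta+2\bar D. \tag{A.3}$$

**Step 2: Blocks.** Put $h_i=ib$. Let $U_i$ be the terminated $M$-evolution from $h_i$ to $h_{i+1}$, which is a contraction. Since $\Psi$ is the identity at time $0$ and after time $H$, telescoping gives
$$\bar D\le\sum_{i\ge0}\mathrm{Err}_i(\bar q),\qquad \mathrm{Err}_i(x)=\|\Psi x_{h_{i+1}}-U_i\Psi x_{h_i}\|.$$
Here $\mathrm{Err}_i$ is a seminorm on terminated true flows, and $\mathrm{Err}_i(x)\le2\|x_{h_i}\|/\gamma$.

For $i\ge1$, split $\bar q$ according to the first time $t\in[h_{i-1},h_i)$ at which the hidden state is quiet. The part with no such time has mass at most $(1-\gamma)^bf_{h_{i-1}}/\gamma$ at time $h_i$, by properties 1 and 2. For $i=0$, treat all of $\bar q$ as one part with $t=-1$.

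Let $x$ be the part associated with $t$. It is a terminated true flow from time $t$, and $x_t\le\bar q_t\mathbf 1\{u\text{ quiet}\}$. Let $y$ be the terminated $M$-flow started from $y_{t+1}=\Psi x_{t+1}$. All policy and survival factors are at most one. The triangle inequality and the definition of $e_t^M$ therefore give, for $t<h\le t+m$,
$$\|O^*x_h-O^My_h\|\le\kappa_t:=\sum_{u\text{ quiet}}v_t(u)e_t^M(u).$$
Applying $G^M$ yields $\|\Psi x_h-y_h\|\le\kappa_t/\gamma$. Both $h_i$ and $h_{i+1}$ lie in $(t,t+m]$, so $\mathrm{Err}_i(x)\le2\kappa_t/\gamma$.

Put $X=(2/\gamma)\sum_{t=-1}^{H-1}\kappa_t$. By the choice of $b$,
$$\bar D\le X+2\gamma^{-2}(1-\gamma)^bf\le X+f/4. \tag{A.4}$$

**Step 3: Conclusion.** Inequalities (A.3) and (A.4) give $\bar D\le2X+\eta$, $f\le4X+4\eta$ and $f^M\le2X+3\eta$. Thus
$$\mathrm{TV}(P^{M,\pi},P^{M^*,\pi})\le\tfrac12(\bar D+f+f^M)\le\frac8\gamma\sum_{t=-1}^{H-1}\kappa_t+4\eta .$$
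Average over iterations, apply Lemmas A.1 and A.2, and use (A.1). ∎

### A.3 Proof of Theorem 4.1

Again fix an iteration. Let $q^I_h$ be the true joint law of the *stored* history and the hidden state under $\pi^I$, and let $v_h^I$ be its hidden marginal. After all times in $I$, the sequence $q^I$ is a true flow. Define
$$\kappa(I,t)=\sum_u\min\bigl\{(|G_t^*|d_t^{M,\pi})(u),\ v_t^I(u)\bigr\}\,e_t^M(u).$$

An *$(I,\rho)$-pair from time $g$* consists of an $M$-flow $y$ and a true flow $z$, both defined from time $g$, such that
$$0\le y\le p,\qquad |z|\le\rho q^I .$$
Here $\rho\ge1$, and all times in $I$ precede $g$. The *mismatch* of the pair is
$$\delta_h(y,z)=\|O^My_h-O^*z_h\|.$$
It is nondecreasing in $h$, because earlier observed laws are marginals of later ones.

**Lemma A.3 (Restart).** Let $(y,z)$ be an $(I,\rho)$-pair from time $g$, and let $h>g$. There is an $(I\cup\{h\},2\rho/\gamma)$-pair $(y',z')$ from time $h+1$ such that $y'\le y$ and
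$$\|y_{h+1}-y'_{h+1}\|\le\frac{4}{\gamma^2}\,\delta_h(y,z),\qquad \delta_{h+3}(y',z')\le\frac{2\rho}{\gamma}\,\kappa(I,h-1).$$

We call $(y',z')$ the *restart* of $(y,z)$ at $h$. The bound on its mismatch does not involve the old mismatch.

**Lemma A.4 (Doubling).** In Lemma A.3, let $j\ge1$, and suppose that $\kappa\bigl(I\cup(h+\mathrm{Pre}(s)),h+s-1\bigr)\le\kappa$ for all even $s\in[0,2^j)$. Then
$$\delta_{h+2^j+1}(y',z')\le(13/\gamma^3)^j\rho\kappa .$$

These lemmas are proved in §B.3 and §B.4. Now set
$$\kappa=\max_{(I,t)\in\mathcal E}\kappa(I,t),\qquad\Delta=(13/\gamma^3)^{\log_2(2\ell)}\kappa,\qquad\xi=\frac{2}{\gamma K},$$
and let $h_i=i\ell$ and $g_i=h_{i+1}-1$.

**Step 1: A sequence of pairs.** Let $(Y^0,Z^0)$ be the restart of $(p,q)$ at time $0$. There is one state and one observation at times $-1$ and $0$, so the construction in §B.3 gives $(Y^0,Z^0)=(p,q)$.

Given $(Y^i,Z^i)$, clip $Z^i_{g_i}$ entrywise to $[0,q_{g_i}]$, and continue the result as a true flow $\tilde Z^i$. Then $(Y^i,\tilde Z^i)$ is an $(\emptyset,1)$-pair from time $g_i$. Let $(Y^{i+1},Z^{i+1})$ be its restart at $h_{i+1}$.

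The schedule $\mathcal E$ contains every index required by Lemma A.4, apart from those with $t\ge H$, for which $\kappa(I,t)=0$. Therefore
$$\delta_{h_i+2\ell+1}(Y^i,Z^i)\le\Delta,\qquad\|Z^i_{h_i+1}\|\le2/\gamma. \tag{A.5}$$

**Step 2: Clipping removes little mass.** We apply Lemma C.2 between times $h_i+1$ and $g_i$. These are $\ell-2$ steps apart, and $e^{-\gamma^2(\ell-2)/2}\le1/K$. Applied to $-Z^i$, the lemma and (A.5) give
$$\|(-Z^i_{g_i})_+\|\le\Delta+\xi ,$$
because $O^MY^i\ge0$.

Let $\chi_i=\|(Z^i_{g_i}-q_{g_i})_+\|$, so that $\chi_0=0$. For $i\ge1$, apply the lemma to $Z^i-q$. With all flows evaluated at time $g_i$,
$$
\begin{aligned}
\chi_i&\le\|(O^*Z^i-O^*q)_+\|+\xi\\
&\le\|(O^MY^{i-1}-O^*q)_+\|+\Delta+\xi\\
&\le\|(O^*Z^{i-1}-O^*q)_+\|+2\Delta+\xi\ \le\ \chi_{i-1}+2\Delta+\xi .
\end{aligned}
$$
The second inequality uses (A.5) and $Y^i\le Y^{i-1}$. The third uses (A.5) for $i-1$. The last holds because the positive mass of a flow cannot increase. Hence $\chi_i\le i(2\Delta+\xi)$, and
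$$\delta_{h_{i+1}}(Y^i,\tilde Z^i)\le\Delta+\chi_i+(\Delta+\xi)\le(i+1)(2\Delta+\xi).$$

**Step 3: Total variation.** By Lemma A.3, passing from $Y^i$ to $Y^{i+1}$ loses mass at most $4(i+1)(2\Delta+\xi)/\gamma^2$. Take $i=\lfloor H/\ell\rfloor$, so that $g_i\ge H$ and $i+1\le H$. At time $g_i$,
$$
\begin{aligned}
\mathrm{TV}(P^{M,\pi},P^{M^*,\pi})=\|(O^Mp-O^*q)_+\|&\le\|p-Y^i\|+\Delta+\chi_i\\
&\le\Bigl(\frac{2i(i+1)}{\gamma^2}+i+1\Bigr)(2\Delta+\xi)\le\frac{2H^2}{\gamma^2}(2\Delta+\xi).
\end{aligned}\tag{A.6}
$$

**Step 4: Averaging.** Use Lemma A.2 with $\omega_k=1$. The loud states have total $\Lambda_t$-mass at most $\|\nu_k\|/\beta\le1/(\gamma\beta)$. Also, $|G_t^*|d_t^{M,\pi}$ exceeds $\Lambda_t$ by total mass at most $\eta_t/\gamma$. Hence
$$\kappa(I,t)\le\sum_{u\text{ quiet}}v_t^I(u)e_t^M(u)+\frac B\gamma\Bigl(\frac1\beta+\eta_t\Bigr).$$
Choose $\beta=(K/(CL))^{1/3}$, and bound the maximum over $\mathcal E$ by the sum. By Lemmas A.1 and A.2, the average of $\kappa$ over iterations is at most an absolute constant times
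$$\frac{A^4H}{\gamma^2}\Bigl(\sqrt{\log K}\,(CL/K)^{1/3}+C\sqrt{L/n}\Bigr).$$
Finally, $2\ell\le16\gamma^{-2}\log K$, so
$$(13/\gamma^3)^{\log_2(2\ell)}\le(16\gamma^{-2}\log K)^{\log_2(13/\gamma^3)}.$$
Substituting into (A.6) and (A.1) proves the theorem. ∎

### A.4 Proof of Theorem 3.2

We use a uniform prior on the parameter $\theta$, so it suffices to consider deterministic learners. We also use $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le4x^2$ for $|x|\le1/4$. In both constructions, $\Pi$ contains one optimal policy per model.

**Part (a).** The argument follows the bandit lower bound of Auer et al. (2002). Let $d=\log_2C$. States are fully observed. A context $x\in[J]$ is drawn uniformly, and the state records $x$ and the first $d$ actions. At step $d+1$ there is a fair transient confounder $w$. The final state is a bit, which is also the return, with mean
$$\tfrac12+2\epsilon\,\mathbf 1\{a_{1:d}=\theta_x\}\mathbf 1\{a_{d+1}\ne w\},\qquad\epsilon=\tfrac16\sqrt{JC/T}.$$
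The behavior policy plays $d$ uniform actions and then $a_{d+1}=w$. Its data do not depend on $\theta$, and they cover the optimal policy with constant $C$. Online, playing $\theta_x$ gains $\epsilon$.

Fix $x$ and compare with the environment in which the gain at $x$ is removed. That environment does not depend on $\theta_x$. Averaged over $\theta_x$, the KL divergence from its interaction law to the true one is at most $4\epsilon^2T/(JC)=1/9$. By Pinsker's and Jensen's inequalities, the output plays $\theta_x$ at $x$ with average probability at most $1/C+1/4\le3/4$. The expected gap is therefore at least $\epsilon/4$.

**Part (b).** Let $d=\lceil\log_2(4T)\rceil$, $H=d+2$ and $\theta\in\{0,1\}^d$. The actions are $0$, $1$ and *stop*. Stopping leads to an absorbing, observed state.

Otherwise, the hidden state at step $h\le d+1$ is $(x_1,\dots,x_{h-1},c)$. Here the $x_j$ are independent fair bits and $c=\sum_{j<h}x_ja_j\bmod2$. The state is displayed with probability $\gamma$, and the observation is blank otherwise. If the agent never stops, the final observed state is a bit with mean
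$$\tfrac12+2\epsilon(-1)^{c+\langle x,\theta\rangle}\mathbf 1\{a_{d+1}\ne w\},$$
where $w$ is a fair transient confounder. Assumption 2.2 holds by giving weight $1/\gamma$ to displayed states and weight zero to blanks.

Call an episode *obedient* if, during steps $1,\dots,d+1$, the agent stops exactly at the first display, and does not stop if there is none. A disobedient episode returns $0$. An obedient episode returns $1/2$ if it stopped, and the final bit otherwise.

Put $p_0=(1-\gamma)^{d+1}$ and $\epsilon=(p_0T)^{-1/3}/8$. Since $1-\gamma\ge4^{-\gamma}$ and $\gamma\le1/8$, we have $p_0T\ge T^{1-2\gamma}/2\ge1$.

The behavior policy is obedient, plays uniform bits, and takes $a_{d+1}=w$ if it does not stop. Its data do not depend on $\theta$. The optimal policy is obedient and plays $\theta$. Uniform actions produce $c=\langle x,\theta\rangle$ on each prefix with probability at least $1/2$, for every $x$. The final bit also has likelihood ratio at most $2$. Thus coverage holds with $C=2$.

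Say that an episode *plans* $\theta$ if, on all-blank observations, it would play $\theta$ and never stop. The expected regret equals
$$\tfrac12\,\mathbb E[\text{number of disobedient episodes}]+p_0\epsilon\,\mathbb E[\text{number of episodes not planning }\theta].$$

Let $N=\lfloor1/(32\epsilon^2)\rfloor$. Halt the interaction just before the first episode that plans $\theta$, after the $N$-th disobedient episode, or after $T$ episodes, whichever comes first. Compare with the environment in which $\epsilon=0$.

In an obedient episode that does not plan $\theta$, the final bit, if there is one, is fair. This is because $x$ remains uniform given blank observations. So only disobedient episodes contribute to the KL divergence of the halted interaction, which is at most $4\epsilon^2N\le1/8$.

When $\epsilon=0$, the plans are independent of $\theta$, and some episode plans $\theta$ with average probability at most $T/2^d\le1/4$. By Pinsker's inequality, the true interaction halts for the first reason with average probability at most $1/2$. Otherwise, it contains $N$ disobedient episodes or never plans $\theta$. The expected regret is thus at least
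$$\tfrac12\min\{N/2,\ p_0\epsilon T\}\ge(p_0T)^{2/3}/16\ge T^{2/3-4\gamma/3}/32.\qquad∎$$

## B Proof of Auxiliary Results

### B.1 Proof of Lemma A.1

There are at most $H(|\mathcal M||\Pi|)^r$ cells, and they do not depend on the data. If $\mu_h(F)>1/r$, the multiplicative Chernoff bound gives
$$\Pr\bigl(\hat\mu_h(F)<\mu_h(F)/2\bigr)\le e^{-n/(8r)}\le e^{-rL}.$$
With probability at least $1-\zeta$, every cell therefore satisfies $\mu_h(F)\le2\hat\mu_h(F)+1/r$. On this event $(M^*,\pi^\dagger)$ survives, by Assumption 2.3.

The cells of any set of at most $r$ survivors partition the observations. Summing the reverse of (3.1) over these cells shows that the pointwise maximum of their observation laws has mass at most $3C$.

Draw laws $d^{(1)},\dots,d^{(r)}$ independently and uniformly from the list $(d_h^{M_k,\pi_k})_{k\le K}$. At each observation, at most one of them strictly exceeds all the others. With the empty maximum equal to zero, this gives
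$$\sum_{i\le r}\bigl\|(d^{(i)}-\max_{j\ne i}d^{(j)})_+\bigr\|\le3C.$$
By symmetry, the last term has expectation at most $3C/r\le18C\sqrt{L/n}$. Hence some realization of $\lambda_h=\max_{j<r}d^{(j)}$ has both required properties. ∎

### B.2 Proof of Lemma A.2

Write $D^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

**Step 1: One probe.** Fix a probe $\sigma$ at time $t$ and a weight $\omega$, with the corresponding $v$ and $\nu$. Fix any $M\in\mathcal M$, and put $P=P^{M^*,\sigma}$ and $Q=P^{M,\sigma}$. We show that
$$\sum_u\frac{v(u)^2}{\nu(u)}\,e_t^M(u)^2\le\frac{9B^2}{\gamma}D^2(P,Q). \tag{B.1}$$

Let $x^*_{o,a}=\sum_uv(u)O_t^*(o\mid u)T_t^*(\cdot\mid u,a)$. Define $x^M_{o,a}$ in the same way within $M$, using the same $\sigma$ and $\omega$. Then
$$(J^*_{\mathbf a}-J^M_{\mathbf a}\Psi)x^*_{o,a}=(J^*_{\mathbf a}x^*_{o,a}-J^M_{\mathbf a}x^M_{o,a})+J^M_{\mathbf a}G^M(O^Mx^M_{o,a}-O^*x^*_{o,a}).$$
Since $Ox$ is a marginal of $J_{\mathbf a}x$, the norm of the second term is at most $1/\gamma$ times that of the first.

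The entries of $A^{-m}J_{\mathbf a}x_{o,a}$ are $\omega$-weighted probabilities under the probe. Let $\alpha(o)$ be the sum of $\omega|P-Q|$ over trajectories with $o_t=o$. It follows that
$$\sum_{a,\mathbf a}\|(J^*_{\mathbf a}-J^M_{\mathbf a}\Psi)x^*_{o,a}\|\le(1+1/\gamma)A^m\alpha(o)\le B\alpha(o).$$
The left inverse gives $v(u)T_t^*(\cdot\mid u,a)=\sum_oG_t^*(u,o)x^*_{o,a}$. Hence
$$v(u)e_t^M(u)\le B\,(|G_t^*|\alpha)(u).$$

Let $g(o)$ be the sum of $(\sqrt P-\sqrt Q)^2$ over trajectories with $o_t=o$, and put $\bar g=|G_t^*|g$. We have
$$|P-Q|\le2\sqrt P\,|\sqrt P-\sqrt Q|+(\sqrt P-\sqrt Q)^2 .$$
Two applications of Cauchy–Schwarz give $\alpha\le2\sqrt{(O_t^*v)g}+g$ and then $ve_t^M\le B(2\sqrt{\nu\bar g}+\bar g)$, both entrywise.

We also have $ve_t^M\le B\nu$. Use the former bound where $\bar g\le\nu$ and the latter elsewhere. This gives $ve_t^M\le3B\sqrt{\nu\bar g}$. Since $\|\bar g\|\le D^2(P,Q)/\gamma$, inequality (B.1) follows.

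**Step 2: Summing over iterations.** Write $e_k=e_t^{M_k}$. Let $\iota_k(u)=v_k(u)^2/\nu_k(u)$ if $u$ is quiet in iteration $k$, and let $\iota_k(u)=0$ otherwise. Then $\iota_k\le\beta\Lambda_t$. Put $N_k=\sum_{j<k}\iota_j$. By (B.1) and Lemma C.1,
$$\sum_uN_k(u)e_k(u)^2\le27B^2L/\gamma. \tag{B.2}$$
We must bound the sum of $\sqrt{\nu_k\iota_k}\,e_k$ over pairs $(k,u)$ with $\iota_k(u)>0$.

First consider pairs with $N_k(u)<\beta\Lambda_t(u)$. For each $u$, their values $\iota_k(u)$ sum to at most $2\beta\Lambda_t(u)$. By Cauchy–Schwarz, they contribute at most
$$B\sqrt{K/\gamma}\,\sqrt{6\beta C/\gamma}.$$

For the remaining pairs, $\iota_k/N_k\le1$. Using $x\le2\log(1+x)$ on $[0,1]$, the ratios $\iota_k(u)/N_k(u)$ sum to at most $2\log K$ for each $u$. Also $\nu_k\le\beta\Lambda_t$ on these pairs. By Cauchy–Schwarz and (B.2), they contribute at most
$$\Bigl(\sum\frac{\nu_k\iota_k}{N_k}\Bigr)^{1/2}\Bigl(\sum N_ke_k^2\Bigr)^{1/2}\le\sqrt{\frac{6\beta C\log K}{\gamma}}\sqrt{\frac{27KB^2L}{\gamma}}.$$
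Add the two bounds, use $L\log K\ge1$, and divide by $K$. ∎

### B.3 Proof of Lemma A.3

Write $\delta=\delta_h(y,z)$.

**Clipping the true flow.** Applying $G^*$ gives $\|z_{h-1}-G^*O^My_{h-1}\|\le\delta/\gamma$. Let $E=|G^*|O^My_{h-1}$. Clip $z_{h-1}$ entrywise to $[-E,E]$, and continue the result as a true flow $\bar z$. Since $G^*O^My_{h-1}$ lies in this interval, we have $\|z_{h-1}-\bar z_{h-1}\|\le\delta/\gamma$. Moreover, $|\bar z|\le\rho q^I$, and $y\le p$ implies
$$\sum_\tau|\bar z_{h-1}(\tau,u)|\le\rho\min\bigl\{(|G^*|d_{h-1}^{M,\pi})(u),\ v_{h-1}^I(u)\bigr\}. \tag{B.3}$$

**Trimming the model flow.** Put $x=\Psi_h\bar z_h$. Then
$$\|x-y_h\|\le(\delta+\delta/\gamma)/\gamma\le2\delta/\gamma^2 .$$
Define $f(\tau,u)=y_h(\tau,u)/x(\tau,u)$ where $x\ge y_h/2>0$, and $f=0$ elsewhere. Thus $0\le f\le2$. Let $y'$ be the $M$-flow started from $y'_h=fx\le y_h$. On every deleted entry, $y_h\le2|y_h-x|$. The deleted mass is therefore at most $4\delta/\gamma^2$.

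**Constructing the new true flow.** Define
$$W(\tau,o,\tilde o)=\sum_uO^M(\tilde o\mid u)f(\tau,u)G^M(u,o).$$
Then $|W|\le(2/\gamma)S_h^M(\tilde o\mid o)$. Let $z'$ be the true flow started from
$$z'_{h+1}(\tau,\tilde o,a,u')=\pi(a\mid\tau,\tilde o)\sum_{o,u}W(\tau,o,\tilde o)\,O^*(o\mid u)\,\bar z_h(\tau,u)\,T^*(u'\mid u,a). \tag{B.4}$$
Replacing $W$ by $S_h^M$ and $\bar z_h$ by $q_h^I$ in this formula gives $q_{h+1}^{I\cup\{h\}}$. Hence $|z'|\le(2\rho/\gamma)q^{I\cup\{h\}}$.

**Bounding the mismatch.** Since $G^MO^M=\mathrm{Id}$,
$$\sum_oW(\tau,o,\tilde o)O^M(o\mid u)=O^M(\tilde o\mid u)f(\tau,u).$$
So (B.4), with $(O^M,x,T^M)$ in place of $(O^*,\bar z_h,T^*)$, gives exactly $y'_{h+1}$.

Consequently, $O^*z'_{h+3}-O^My'_{h+3}$ is obtained from the vectors $J^*_{\mathbf a}\bar z_h(\tau,\cdot)-J^M_{\mathbf a}x(\tau,\cdot)$ by applying $W$ to the first observation and multiplying by policy probabilities. Here $J_{\mathbf a}$ is defined with $t=h-1$ and $m=4$. Since $\sum_{\tilde o}|W|\le2/\gamma$,
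$$
\begin{aligned}
\delta_{h+3}(y',z')&\le\frac2\gamma\sum_{\tau,\mathbf a}\bigl\|(J^*_{\mathbf a}-J^M_{\mathbf a}\Psi_h)\bar z_h(\tau,\cdot)\bigr\|\\
&\le\frac2\gamma\sum_{\tau,u}|\bar z_{h-1}(\tau,u)|\,e_{h-1}^M(u).
\end{aligned}
$$
The second line expands $\bar z_h$ by (A.2) and uses the triangle inequality. Now apply (B.3). ∎

### B.4 Proof of Lemma A.4

We induct on $j$, for all pairs at once. The case $j=1$ is Lemma A.3.

Assume the claim for $j$ and the hypothesis for $j+1$. Put $g=h+2^j+1$ and $\Delta_1=(13/\gamma^3)^j\rho\kappa$, so that $\delta_g(y',z')\le\Delta_1$. Let $(y'',z'')$ be the restart of $(y',z')$ at $h+2^j$.

For $s<2^j$ we have $\mathrm{Pre}(2^j+s)=\{0\}\cup(2^j+\mathrm{Pre}(s))$. The induction hypothesis therefore applies to this second restart and gives
$$\delta_{g+2^j}(y'',z'')\le\Delta_2:=2\Delta_1/\gamma .$$
Lemma A.3 gives $\|y'_g-y''_g\|\le4\Delta_1/\gamma^2$. Comparing observed laws at time $g$ and applying $G^*$,
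$$\|z'_g-z''_g\|\le\gamma^{-1}\bigl(\Delta_1+4\Delta_1/\gamma^2+\Delta_2\bigr).$$
Since flows are contractive,
$$\delta_{g+2^j}(y',z')\le\|y'_g-y''_g\|+\Delta_2+\|z'_g-z''_g\|\le13\Delta_1/\gamma^3.\qquad∎$$

## C Auxiliary Lemmas

The first lemma is the standard likelihood bound used, for example, by Liu et al. (2022).

**Lemma C.1 (Likelihood).** With probability at least $1-2\zeta$, for every $k$ we have $M^*\in\mathcal M_k$, and every $M\in\mathcal M_k$ satisfies
$$\sum_\sigma D^2(P^{M,\sigma},P^{M^*,\sigma})\le3L,$$
where the sum is over the probes run before iteration $k$.

*Proof.* Fix $M$. Let $X$ be the running log-likelihood ratio of $M$ to $M^*$, and let $S$ be the running sum of squared Hellinger distances. The process $e^X$ is a nonnegative supermartingale. So is $e^{(X+S)/2}$, because the square root of one likelihood ratio has conditional mean $1-D^2/2\le e^{-D^2/2}$.

By Ville's inequality and a union bound, with probability at least $1-2\zeta$ we have $X\le L$ and $X+S\le2L$ for all models and all times. The first inequality gives $M^*\in\mathcal M_k$. For $M\in\mathcal M_k$ we have $X\ge-L$, so $S\le3L$. ∎

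**Lemma C.2 (Signed Filter Stability).** Every true flow $x$ from time $g$ satisfies, for $h\ge g$,
$$\|(x_h)_+\|\le\|(O^*x_h)_+\|+\tfrac12e^{-\gamma^2(h-g)/2}\|x_g\|.$$

*Proof.* For each history $\tau$, write $x_h(\tau,\cdot)=P_\tau b_+-N_\tau b_-$. Here $P_\tau,N_\tau\ge0$ are the masses of the positive and negative parts, and $b_+,b_-$ are their normalizations.

Suppose that both masses are positive. Then $\|b_+-b_-\|=2$, so Assumption 2.2 gives $\mathrm{TV}(O^*b_+,O^*b_-)\ge\gamma$. By Le Cam's inequality,
$$\sum_o\sqrt{(O^*b_+)(o)\,(O^*b_-)(o)}\le\sqrt{1-\gamma^2}\le e^{-\gamma^2/2}.$$
By (A.2), $P_{\tau,o,a}\le\pi(a\mid\tau,o)P_\tau(O^*b_+)(o)$, and likewise for $N$. If either mass is zero, it stays zero on all extensions of $\tau$. Thus $\sum_\tau\sqrt{P_\tau N_\tau}$ contracts by a factor $e^{-\gamma^2/2}$ at each step. At time $g$ it is at most $\|x_g\|/2$.

Finally, $P_\tau\le(P_\tau-N_\tau)_++\sqrt{P_\tau N_\tau}$, and $\sum_\tau(P_\tau-N_\tau)_+\le\|(O^*x_h)_+\|$. Summing over $\tau$ proves the lemma. ∎
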